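\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Core}{\operatorname{Core}}

\begin{document}

\title{Fair Indivisible Payoffs in Fractional Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to round the Shapley value when a whole number of indivisible objects is to be shared.
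Czarnecki, Korniak, Skibski and Skowron showed that in a convex game with integer coalition values it can be rounded without leaving the core.
We extend this guarantee to convex games in which only the value of the grand coalition is an integer.
In every such game there is a lottery over roundings whose expectation is the Shapley value and whose every outcome protects two kinds of coalitions at once.
A coalition whose own subgame is integer receives at least its value.
A \emph{cohesive} coalition, in which the marginal contributions of every nonempty proper part fluctuate by at least a polylogarithmic threshold, receives at least its value rounded down.
The outcomes lie in the core if the game is integer or the grand coalition is cohesive.
The results are existential, and we do not give an efficient algorithm.
\end{abstract}

\section{Introduction}

A group of $n$ players has to share a whole number of identical objects, and every coalition has a claim to some of them.
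The Shapley value says what each player deserves, but it is rarely an integer.
We ask how to round it so that the claims of coalitions are still respected.

This model was introduced by Czarnecki, Korniak, Skibski and Skowron~\cite{CKSS}.
Their main theorem (Theorem~4.3 there) concerns convex games in which \emph{all} claims are integers.
It states that their \emph{indivisible Shapley value} rounds each share up or down, distributes all objects, lies in the core, and is closest to the Shapley value among the vectors that do so.
In applications the claims are often fractional.
For instance, the number of seats due to a group of parties is proportional to the number of its voters.
For fractional games, \cite{CKSS} gives no guarantee to coalitions beyond the individual quotas, and shows that every integer vector can be far from the core.

To see what can still be achieved, place $n$ parties on a left--right axis and suppose that neighbors have many voters in common.
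Let the shares in the left half have remainder $0.6$, and those in the right half $0.4$.
Rounding up the largest remainders takes $n/5$ seats away from the right half.
If we instead pass the remainders along the axis, each interval of parties loses less than one seat, and the voters it has in common with its neighbors cover this loss.
In a general game no such axis is given.
We construct a substitute for it from the marginal contributions.

Our main result, Theorem~\ref{thm:main}, holds for every convex game whose grand coalition has an integer value.
It gives a lottery that equals the Shapley value in expectation, satisfies the quotas, and always meets three bounds.
First, a coalition whose subcoalitions all have integer values gets at least its value, whatever the rest of the game looks like.
For integer games this is the core guarantee of~\cite{CKSS}.
Second, a coalition that contains at most $\nu$ disjoint nearly independent parts gets at least its value rounded down, less $2(\nu-1)$.
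A part is nearly independent if its total marginal contribution within the coalition has mean absolute deviation below a threshold $\lambda = (\log n)^{2+o(1)}$.
Third, if the grand coalition contains at most $\nu$ such parts, then nobody's claim is missed by more than $\nu-1$.
For $\nu=1$ we obtain the core.

We also show that, for a suitable distribution of the order of players, the condition $\nu=1$ is necessary up to a factor of $4\lambda$ in the threshold if a lottery in the core is to exist for all remainders.
For positive games, such as those from approval elections, the threshold drops to $(\log\log n)^{O(1)}$, and to a constant by a recent preprint on thin trees~\cite{OpenAI}.

\textbf{Related Work}
For convex integer games, the existence of a rounding in the core, and of an unbiased lottery over such roundings, also follows from the integrality theorems of Edmonds~\cite{Edmonds}.
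For the sampling of such lotteries see~\cite{CVZ,BCKM}, and for egalitarian integer payoffs see~\cite{Otsuka}.
Recent work adds side constraints~\cite{BLRT} and repetition over time~\cite{MMNS}.
These results start from a polytope with integer vertices, which the core of a fractional game need not be.
General bounds on the covering radius~\cite{RR} do find lattice points in real polytopes, but they do not address quotas.

The closest results on fractional games come from graph theory.
Thomassen~\cite{Thomassen} and Lov\'asz, Thomassen, Wu and Zhang~\cite{LTWZ} proved that highly edge-connected graphs have orientations with prescribed out-degrees modulo $k$, and Hasanvand~\cite{Hasanvand} added bounds on these degrees.
In our language, their theorems give a rounding in the core when all synergies are pairwise and form a highly connected graph.
Goddyn observed that thin trees yield results of this kind (see~\cite{AO}), and we use thin trees in the same role.

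Several other ideas in our proofs are borrowed.
The rounding step combines randomized pipage rounding~\cite{CVZ} with the relaxation of constraints that have few fractional variables~\cite{LST,KLS}.
The grouping of players is the decomposition into strong components of Bencz\'ur and Karger~\cite{BK}.
Lemma~\ref{lem:graph} uses inverse riffle shuffles~\cite{AD} and the usual estimate of transport costs by nested partitions~\cite{Charikar}.

\section{Preliminaries}

A \emph{game} $(N,v)$ consists of a set $N$ of $n \ge 2$ players and a function $v: 2^N \to \R$ with $v(\emptyset)=0$.
It is \emph{indivisible} if $v(N) \in \Z$, and \emph{integer} if all its values are integers.
It is \emph{convex} if $v(S \cup \{i\})-v(S) \le v(T \cup \{i\})-v(T)$ whenever $S \subseteq T \subseteq N \setminus \{i\}$.
Let $u_R(S)$ be $1$ if $R \subseteq S$ and $0$ otherwise.
Every game has a unique expansion $v = \sum_{R \ne \emptyset} \Delta_v(R) u_R$, and it is \emph{positive} if all dividends $\Delta_v(R)$ are non-negative.
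Positive games are convex.

We write $x(S) = \sum_{i \in S} x_i$.
The \emph{core} is the set of $x \in \R^N$ with $x(N)=v(N)$ and $x(S) \ge v(S)$ for all $S$.

For a permutation $\pi$ of $N$, let $S_i^\pi$ be the set of predecessors of $i$.
The \emph{marginal vector} of $\pi$ within a coalition $S$ is
\[ m_i^{\pi,S} = v\big((S_i^\pi \cap S) \cup \{i\}\big) - v(S_i^\pi \cap S) \qquad (i \in S), \]
and $m^\pi = m^{\pi,N}$.
We have $m^{\pi,S}(S)=v(S)$, and in a convex game $m_i^\pi \ge m_i^{\pi,S}$.
Hence the vectors $m^\pi$ of a convex game lie in the core, and in fact the core is their convex hull~\cite{Shapley71}.
The \emph{Shapley value} $y = SV(N,v)$ is their average.
We call $g(S) = y(S)-v(S)$ the \emph{surplus} of $S$.

Following~\cite{CKSS}, an \emph{indivisible payoff vector} is a vector $x \in \Z^N$, and we require:
\begin{description}[itemsep=1pt,parsep=1pt,topsep=1pt]
\item[Efficiency:] $x(N)=v(N)$.
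\item[Lower Quota and Upper Quota:] $\lfloor y_i \rfloor \le x_i \le \lceil y_i \rceil$ for every $i \in N$.
\end{description}
A \emph{lottery} is a finitely supported random payoff vector.
A family of sets is \emph{laminar} if any two of its members are disjoint or nested.

Finally, we need one result on graphs.
For non-negative weights $W$ on pairs of players, $\cut_W(S)$ is the total weight of pairs with exactly one member in $S$.
Edges of a forest have weight $1$.
Let $\beta = \beta(n) \ge 1$ be such that, for every $k \ge 1$, each $k$-edge-connected multigraph on at most $n$ vertices has a spanning tree that contains at most a $\beta/k$ fraction of the edges of every cut.
Anari and Oveis Gharan~\cite[Corollary~1.8]{AO} proved that one can take $\beta = (\log\log n)^{O(1)}$.
According to the preprint~\cite{OpenAI}, one can take an absolute constant.
Our proofs work with any valid $\beta$.

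\section{Claims of Coalitions in Fractional Games}\label{sec:claims}

Some claims in a fractional game cannot be met, even when all surpluses are large.

\begin{example}\label{ex:half}
Let $n$ be even and $c \ge 0$.
Put $v(N)=n/2$ and $v(S)=|S|/2-c$ for $\emptyset \ne S \ne N$.
For $c=0$ this is the Fractional-Half-Game of~\cite{CKSS}.
The game is convex, each Shapley value is $1/2$, and each nonempty proper coalition has surplus $c$.
Under Efficiency and the quotas, half of the players get nothing, although their value is $n/4-c$.
\hfill $\lrcorner$
\end{example}

We identify two grounds on which a claim can be met.
The first is that it is built from whole objects.
The \emph{floor value} of a coalition is
\[ \underline{v}(S) = \min_{\pi} \sum_{i \in S} \big\lfloor m_i^{\pi,S} \big\rfloor . \]
Always $\underline{v}(S) \le v(S)$, with equality if all subsets of $S$ have integer values.
We will guarantee $\underline{v}(S)$ to every coalition.
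This would be impossible with a maximum in place of the minimum.

\begin{example}
Take players $a,b,c,1,\dots,24$ and $v = \frac12 \sum_{i=1}^{24} (u_{\{i,a\}} + u_{\{i,b,c\}})$.
The Shapley values of $a,b,c$ are $6,4,4$, and the others are $5/12$.
Efficiency and the quotas leave $14$ numbered players with nothing.
Together with $a$ they receive $6$.
Yet if $a$ comes last, their marginal contributions are $0,\dots,0,7$.
\hfill $\lrcorner$
\end{example}

The second ground is that the members of a coalition depend on one another.
From now on, $\pi$ is a random permutation with $\E\, m^\pi = y$.
We call such a distribution \emph{fair}.
The uniform distribution is fair, and we use it in all examples.
The \emph{fluctuation} of $A \subseteq S$ within $S$ is
\[ D_S(A) = \E \,\big| m^{\pi,S}(A) - \E\, m^{\pi,S}(A) \big| . \]
Note that $D_S(A)=D_S(S \setminus A)$ and $D_S(S)=0$.
Given a threshold $\lambda>0$, the \emph{fragmentation} $\nu(S)$ of a nonempty coalition is the largest number of pairwise disjoint nonempty sets $A \subseteq S$ with $D_S(A)<\lambda$.
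Thus $1 \le \nu(S) \le |S|$.
We call $S$ \emph{cohesive} if $\nu(S)=1$, that is, if $D_S(A) \ge \lambda$ whenever $\emptyset \ne A \subsetneq S$.
Under the uniform distribution these notions depend only on the subgame played by $S$.

\begin{example}\label{ex:path}
Let $n$ and $h$ be even positive integers, and let $v = h\sum_{i<n} u_{\{i,i+1\}} + \sum_i a_i u_{\{i\}}$, where $a_i=0.6$ for $i \le n/2$ and $a_i=0.4$ otherwise.
A nonempty proper set $A$ separates some neighbors $i$ and $i+1$.
With probability at least $1/6$, both precede their other neighbors, and then swapping them changes $m^\pi(A)$ by $h$.
The swap preserves the distribution of $\pi$, so $D_N(A) \ge h/12$.
Hence $N$ is cohesive for $h \ge 12\lambda$.
In contrast, rounding up the largest remainders leaves the core for all $h<2n/5$.
\hfill $\lrcorner$
\end{example}

\section{Indivisible Payoffs for Convex Games}\label{sec:convex}

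We first show that floor values can be secured together with quotas for any laminar family of groups.
We then choose this family so that the group quotas protect all coalitions of low fragmentation.
The proofs are in the appendix.

\subsection{Rounding with Group Quotas}

Algorithm~\ref{alg:round} moves a vector $z$ at random until it becomes integer.
It keeps the players in an ordered list of disjoint \emph{blocks}.
If $T$ is the union of the blocks that precede $B$, then $B$ plays the game
\[ v_B(A) = v(T \cup A)-v(T) \qquad (A \subseteq B). \]
While $B$ is \emph{open}, the restriction of $z$ to $B$ stays in the core of $v_B$.
In an integer game, an open block never has exactly one non-integer coordinate.
In a fractional game it may, and that coordinate is then stuck.
At this point we \emph{close} the block and drop its constraints, which costs each of its subsets less than one object.

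\begin{algorithm}[t]
\caption{Rounding with Group Quotas}
\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE A convex indivisible game $(N,v)$, a vector $z$ in its core, and a laminar family $\cL$
\ENSURE A random vector in $\Z^N$
\STATE add $N$ and all singletons to $\cL$; start with one open block $N$
\LOOP
\IF{an open block $B$ has at most one player with $z_i \notin \Z$}
\STATE close $B$
\ELSIF{$z(A)=v_B(A)$ for an open block $B$ and some $\emptyset \ne A \subsetneq B$}
\STATE replace $B$ by the open blocks $A$ and $B \setminus A$, in this order
\ELSIF{$z \in \Z^N$}
\STATE {\bfseries return} $z$
\ELSE
\STATE choose $d \ne 0$ with $d(B)=0$ for all open $B$, and $d(L)=0$ for all $L \in \cL$ with $z(L) \in \Z$
\STATE $t^{\pm} \leftarrow$ the least $t>0$ for which, under $z \pm td$, a new set in $\cL$ has an integer sum or a nonempty proper subset $A$ of an open block $B$ has sum $v_B(A)$
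\STATE $z \leftarrow z+t^+d$ with probability $t^-/(t^++t^-)$, and $z \leftarrow z-t^-d$ otherwise
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Let $(N,v)$ be a convex indivisible game, $z^0$ a vector in its core, and $\cL$ a laminar family.
Started from $z^0$, Algorithm~\ref{alg:round} returns a lottery $x \in \Z^N$ with $\E\, x = z^0$ whose every outcome satisfies
\begin{itemize}[itemsep=1pt,parsep=1pt,topsep=1pt]
\item $\lfloor z^0(L) \rfloor \le x(L) \le \lceil z^0(L) \rceil$ if $L \in \cL$, $L=N$, or $L$ is a singleton; and
\item $x(S) \ge \underline{v}(S)$ for every $S \subseteq N$.
\end{itemize}
\end{lemma}

\subsection{Synergy Graphs}

To choose $\cL$, we describe the dependencies between players by a weighted graph.
We do not ask its cuts to match the surpluses, since cut functions approximate general submodular functions only within polynomial factors~\cite{DDSSS}.
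It is enough for the cuts to lie between the fluctuations and a multiple of the surpluses.

\begin{lemma}\label{lem:graph}
For every convex game and every fair distribution there are non-negative weights $W$ on pairs of players such that
\begin{equation}\label{eq:sandwich}
D_N(S) \le \cut_W(S) \le \gamma\, g(S) \qquad \text{for every } S \subseteq N,
\end{equation}
where $\gamma = 1250 \log_2^2 n$.
For positive games one can take $\gamma=2$.
\end{lemma}

The idea is that moving a coalition to the front of a random permutation changes the marginal vector by twice its surplus on average.
A few such moves sort the players and erase the initial permutation.
So small surpluses leave little room for fluctuation.

\subsection{General Convex Games}

We split the graph $W$ into maximal highly connected groups and take a thin spanning tree in each.
The subtrees form the family $\cL$.
A coalition loses less than one object for each tree edge that it cuts and each group that it meets.
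Half of its surplus pays for the edges.
The other half pays for all but $2\nu(S)-1$ of the groups.

\begin{lemma}\label{lem:forest}
Suppose that a convex game satisfies~\eqref{eq:sandwich} with some $\gamma \ge 2$, and let $\lambda = 8\beta\gamma$.
There is a laminar family $\cL$ with the following property.
If $x(N)=v(N)$ and $|x(L)-y(L)|<1$ for all $L \in \cL$, then every nonempty $S$ satisfies
\[ x(S) > v(S)-2\nu(S)+1 \qquad\text{and}\qquad x(S) \ge v(S)-\nu(N)+1. \]
Moreover, if $N$ is cohesive, there is a spanning tree $F$ on $N$ with $\cut_F(S) \le g(S)/2$ for all $S$.
\end{lemma}

The three lemmas together give our main result.

\begin{theorem}\label{thm:main}
Let $(N,v)$ be a convex indivisible game, and fix a fair distribution, for example the uniform one.
Let $\lambda = 10^4 \beta \log_2^2 n$, or $\lambda = 16\beta$ if the game is positive.
There is a lottery with expectation $SV(N,v)$ whose every outcome $x$:
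\begin{enumerate}[label=(\alph*),itemsep=1pt,parsep=1pt,topsep=1pt]
\item is an indivisible payoff vector;
\item satisfies Efficiency, Lower Quota and Upper Quota; and
\item gives every nonempty coalition $S$
\[ x(S) \ge \max\Big\{ \underline{v}(S),\ \ \lfloor v(S) \rfloor - 2\big(\nu(S)-1\big),\ \ v(S)-\big(\nu(N)-1\big) \Big\}. \]
\end{enumerate}
In particular, $x(S) \ge v(S)$ if all subsets of $S$ have integer values, and $x(S) \ge \lfloor v(S) \rfloor$ if $S$ is cohesive.
If the game is integer or $N$ is cohesive, then $x$ belongs to the core.
\end{theorem}

A deterministic rule is obtained by selecting, among the vectors with (a)--(c), one that is closest to the Shapley value.
In an integer game, an efficient vector satisfies (c) exactly when it lies in the core.
There the indivisible Shapley value is such a selection, by~\cite[Theorem~4.3]{CKSS}.
So Theorem~\ref{thm:main} extends that value to all convex indivisible games, although not the greedy procedure that computes it.

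The losses in (c) must grow linearly with the fragmentation.
In Example~\ref{ex:half} with $c=0$ we have $\nu(S)=|S|$, and some coalition $S$ misses its value by $\nu(S)/2=\nu(N)/4$.

\section{Fractional Games with Fair Payoffs in the Core}\label{sec:core}

Theorem~\ref{thm:main} reaches the core in two cases.
They can be combined by adding games, even though a sum of two roundings need not satisfy the quotas.

\begin{proposition}\label{prop:sum}
Let $v(S) = v_0(S) + \sum_{j=1}^k v_j(S \cap N_j)$, where $(N,v_0)$ is a convex integer game and the sets $N_j \subseteq N$ may overlap.
Suppose that each $(N_j,v_j)$ is a convex indivisible game whose grand coalition is cohesive for the threshold of Theorem~\ref{thm:main}.
Then there is a lottery with expectation $SV(N,v)$ whose outcomes are indivisible, satisfy both quotas, and belong to the core.
\end{proposition}

Cohesion is not necessary for an individual game, as integer games show.
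However, it is unaffected by a \emph{shift}, which replaces $v(S)$ with $v(S)+a(S)$ for some $a \in \R^N$ with $a(N)=0$.
It therefore works for all remainders of the Shapley value.
Among conditions with this property, it is close to the weakest possible.

\begin{proposition}\label{prop:converse}
Let $(N,v)$ be a convex indivisible game.
Suppose that in each of its shifts the Shapley value is the expectation of a lottery over indivisible vectors in the core.
Then, for some fair distribution, $D_N(A) \ge 1/4$ whenever $\emptyset \ne A \subsetneq N$.
\end{proposition}

By Theorem~\ref{thm:main}, the same condition with $\lambda$ in place of $1/4$ is sufficient.

\section{Positive Games}\label{sec:positive}

In positive games, cohesion can be read from the Shapley value matrix~\cite{HM}, which~\cite{CKSS} uses in a heuristic for large games.
Its entries for the subgame on $S$ are $SV_{ij}(S,v) = \sum_{R \subseteq S:\, i,j \in R} \Delta_v(R)/|R|^2$.
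Define
\[ D'_S(A) = 2\sum_{i \in A,\ j \in S \setminus A} SV_{ij}(S,v) = 2\sum_{R \subseteq S} \Delta_v(R) \frac{|R \cap A|\,|R \setminus A|}{|R|^2}. \]

\begin{proposition}\label{prop:positive}
For positive indivisible games, Theorem~\ref{thm:main} with $\lambda=16\beta$ remains true when fragmentation is defined by $D'$ instead of $D$.
\end{proposition}

\begin{example}
\emph{(Approval-based apportionment)}
Suppose that each voter approves one, two or three parties.
Let $\Delta_v(R)$ be the number of seats times the fraction of voters with ballot $R$.
A ballot within $S$ that meets both $A$ and $S \setminus A$ adds at least $4/9$ of its weight to $D'_S(A)$.
So $S$ is guaranteed $\lfloor v(S) \rfloor$ seats as soon as each split of $S$ in two is crossed by such ballots worth $36\beta$ seats.
If this holds for $N$, the apportionment lies in the core.
\hfill $\lrcorner$
\end{example}

\section{Conclusions}

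We extended the rounding theorem of~\cite{CKSS} from convex integer games to all convex indivisible games.
The core is replaced by a guarantee that depends on the structure of each coalition and coincides with the core on integer games.
The rounding can also be fair in expectation, a direction proposed in~\cite{CKSS}.

We did not optimize the constants, and we do not know whether a constant threshold suffices for all convex games.
It also remains open whether the lottery of Theorem~\ref{thm:main} can be sampled efficiently when the Shapley value is given.

\appendix
\section*{Appendix}

\section{Supplementary Materials for Section~\ref{sec:convex}}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
We first show that the direction $d$ exists.
Let $\cL_0$ consist of the sets in $\cL$ whose current sum is an integer.
It contains $N$.
The \emph{atom} of $L \in \cL_0$ is $L$ minus its proper subsets in $\cL_0$.
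By laminarity, the nonempty atoms partition $N$, each has an integer sum, and each set in $\cL_0$ is a union of atoms.

Let $f \ge 1$ be the number of non-integer coordinates of $z$, and set $d_i=0$ on all other coordinates.
We need $d$ to sum to zero on every atom and every open block.
An atom has either no non-integer coordinate or at least two, so the atoms give at most $f/2$ nontrivial equations.
Each open block has at least two, so the blocks give at most $f/2$ equations as well.
If there are $f$ equations in total, the open blocks cover all non-integer coordinates.
The block equations and the atom equations then have the same sum.
In either case the rank is less than $f$, and a nonzero solution exists.

The steps $t^\pm$ are positive and finite, and a move preserves the expectation of $z$.
A sum $z(L)$ with $L \in \cL$ never crosses an integer and is frozen once it reaches one.
This gives the first item of the lemma.
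Each move enlarges $\cL_0$ or causes a block to be split or closed.
Hence the algorithm stops after a bounded number of steps, and $\E\, x=z^0$.

For the second item, we maintain two invariants.
On an open block $B$, the vector $z$ lies in the core of $v_B$.
On a closed block,
\[ \sum_{i \in A} \lfloor z_i \rfloor \ge \lfloor v_B(A) \rfloor \qquad \text{for all } A \subseteq B. \]
Moves preserve the first invariant by the choice of $t^\pm$.
They preserve the second because $\lfloor z_i \rfloor$ never decreases.
When $B$ is closed, it has at most one non-integer coordinate, so $\sum_{i \in A}\lfloor z_i \rfloor = \lfloor z(A) \rfloor \ge \lfloor v_B(A) \rfloor$.
When $B$ is split at $A$, the games of the other blocks do not change, and $A$ plays the restriction of $v_B$.
For $C \subseteq B \setminus A$ we have
\[ z(C) = z(A \cup C)-z(A) \ge v_B(A \cup C)-v_B(A), \]
with equality for $C = B \setminus A$.
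So the first invariant holds on both new blocks.

At the end all blocks $B_1,\dots,B_k$ are closed.
Let $T_j = B_1 \cup \dots \cup B_j$, with $T_0=\emptyset$, and let $\sigma$ be a permutation that lists the blocks in order.
By convexity, for every $S$,
\[ x(S) \ge \sum_j \lfloor v_{B_j}(S \cap B_j) \rfloor \ge \sum_j \lfloor v(S \cap T_j)-v(S \cap T_{j-1}) \rfloor \ge \sum_{i \in S} \lfloor m_i^{\sigma,S} \rfloor \ge \underline{v}(S). \qedhere \]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:graph}}

We begin with an auxiliary lemma.
The partition \emph{generated} by a family of coalitions puts two players together if no coalition in the family separates them.
For a partition $P$ of $N$, let $\Phi(P) = \sum_{A \in P} D_N(A)$.
By the triangle inequality, refining $P$ does not decrease $\Phi(P)$.
Below, weights $\mu_S$ and $\eta_S$ are non-negative and are indexed by nonempty proper coalitions.

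\begin{lemma}\label{lem:shuffle}
In a convex game, select each coalition $S$ independently with probability $1-e^{-\mu_S}$.
The partition $P$ generated by the selected coalitions satisfies $\E\,\Phi(P) \le 4e \sum_S \mu_S\, g(S)$.
\end{lemma}

\begin{proof}
Let $w_i = \sum_{S \ni i} \mu_S$, and define
\[ H(x) = \sum_S \mu_S \big(x(S)-v(S)\big) = w \cdot x - \sum_S \mu_S v(S). \]
Then $H \ge 0$ on marginal vectors, and $\E\, H(m^\pi) = \sum_S \mu_S g(S)$.

Say that a permutation $\sigma'$ arises from $\sigma$ by \emph{promoting} $S$ if no member of $S$ gains a predecessor and no other player loses one.
By convexity, marginal contributions then weakly decrease in $S$ and weakly increase outside $S$.
Their total is unchanged, so
\begin{equation}\label{eq:promote}
\|m^{\sigma'}-m^\sigma\|_1 = 2\big(m^\sigma(S)-m^{\sigma'}(S)\big) \le 2\big(m^\sigma(S)-v(S)\big).
\end{equation}
Fix an initial permutation with marginal vector $x$.
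We rearrange it in two phases.
Whenever a set is moved forward, the orders within the set and within its complement are kept.

\emph{Phase 1.}
Let $U(s) = \{i : w_i \ge s\}$, and draw $\theta$ uniformly from $[0,1)$.
The \emph{level} of player $i$ is $\lfloor w_i-\theta \rfloor$.
Move $U(\ell+\theta)$ to the front for all integers $\ell$ in increasing order.
Only finitely many of these moves are nontrivial, and they sort the players by decreasing level.

Each move transfers payoff from players with larger $w_i$ to players with smaller $w_i$, so $H$ does not increase.
Before a set $U$ is moved, only its supersets have been promoted, so its current total is at most $x(U)$.
Let $\tau$ list the players by decreasing $w_i$, so that $m^\tau(U(s))=v(U(s))$ for all $s$.
By~\eqref{eq:promote}, the expected $\ell_1$-change of the marginal vector in this phase is at most
\[ 2\int_{\R} \big(x(U(s))-v(U(s))\big)\,ds = 2\,w \cdot (x-m^\tau) = 2\big(H(x)-H(m^\tau)\big) \le 2H(x). \]

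\emph{Phase 2.}
Fix a positive integer $M \ge \sum_S \mu_S$.
Draw $S_1,\dots,S_M$ independently, each equal to $S$ with probability $\mu_S/M$ and to $\emptyset$ with the remaining probability.
In step $t$, inside every level, move the members of $S_t$ to the front of that level.
This promotes $S_t$.
Let $2a_t$ be the $\ell_1$-change in this step and $H_t$ the value of $H$ after it.
Phase~1 ends with $H_0 \le H(x)$.

By~\eqref{eq:promote}, the expectation of $a_t$ given the past is at most $H_{t-1}/M$.
The step does not change the total of any level, and within a level the numbers $w_i$ differ by less than $1$.
Hence $H_t \le H_{t-1}+a_t$, and so $\E\, H_t \le (1+1/M)^t H(x)$.
The expected $\ell_1$-change in this phase is at most
\[ \frac{2}{M}\sum_{t=0}^{M-1} \Big(1+\frac1M\Big)^t H(x) \le 2(e-1)H(x). \]

Now let $Q$ be the partition generated by the levels and by $S_1,\dots,S_M$.
The final permutation is sorted by level, then by membership in $S_M$, then in $S_{M-1}$, and so on.
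So the parts of $Q$ are intervals, and their order does not depend on the initial permutation.
Consequently, the final total $c(A)$ of a part $A \in Q$ depends only on $\theta,S_1,\dots,S_M$.

Take $\pi$ as the initial permutation, independently of these choices.
The two phases give
\[ \E \sum_{A \in Q} |m^\pi(A)-c(A)| \le 2e\, \E\, H(m^\pi) = 2e\sum_S \mu_S g(S). \]
For every fixed set $A$ and constant $c$, we have $D_N(A) \le 2\,\E|m^\pi(A)-c|$.
Hence $\E\,\Phi(Q) \le 4e\sum_S \mu_S g(S)$.
The same bound holds for the coarser partition generated by $S_1,\dots,S_M$ alone.
As $M \to \infty$, the numbers of times that the coalitions $S$ are drawn converge in distribution to independent Poisson variables with means $\mu_S$.
There are finitely many partitions, so the bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Suppose first that the game is positive.
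Let $q_R(S)$ be the probability that the last member of $R$ in $\pi$ belongs to $S$, and put
\begin{equation}\label{eq:positiveW}
W_{ij} = 2\sum_R \Delta_v(R)\, q_R(\{i\})\, q_R(\{j\}).
\end{equation}
The vector $m^\pi$ gives each dividend to the last member of its coalition.
By the triangle inequality,
\[ D_N(S) \le 2\sum_R \Delta_v(R)\, q_R(S)\big(1-q_R(S)\big) = \cut_W(S) \le 2\sum_{R \not\subseteq S} \Delta_v(R)\, q_R(S) = 2g(S). \]

Now consider a general convex game.
For weights $\mu$, let $d_\mu(i,j)$ be the total weight of coalitions that separate $i$ and $j$.
By Farkas' lemma, \eqref{eq:sandwich} has a solution $W \ge 0$ provided that
\begin{equation}\label{eq:dual}
d_\eta \le d_\mu \quad\text{implies}\quad \sum_S \eta_S D_N(S) \le \gamma\, G, \quad \text{where } G=\sum_S \mu_S\, g(S).
\end{equation}
Fix such $\eta$ and $\mu$, and write $d=d_\mu$.
If $d=0$, then $\eta=0$ and there is nothing to prove.
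We may replace $\mu$ with a basic optimal solution of the linear program that minimizes $G$ subject to $d_\mu=d$.
Then fewer than $n^2/2$ coalitions have positive weight.

\emph{Scales.}
Choose powers of two $r_0$ and $r_1$ such that all positive values of $d$ lie in $[r_0,r_1)$.
Let $r$ range over the powers of two in this interval.
Define $\mu_S^r = \min\{\mu_S,r\}$ if $\mu_S \ge r/n^2$, and $\mu_S^r=0$ otherwise.
Then
\begin{equation}\label{eq:far}
d(i,j) \ge r \quad\text{implies}\quad d_{\mu^r}(i,j) \ge r/2 .
\end{equation}
Indeed, either some separating coalition has weight at least $r$, or the only loss comes from the discarded weights, which sum to less than $r/2$.

For a fixed $S$, the scales $r \le \mu_S$ contribute at most $2\mu_S$ to $\sum_r \mu_S^r$.
At most $2\log_2 n+1$ other scales contribute, each $\mu_S$.
So the numbers $G_r = \sum_S \mu_S^r g(S)$ satisfy $\sum_r G_r \le (2\log_2 n+3)G$.

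\emph{Nested partitions.}
Independently for all $r$ and $S$, select $S$ at scale $r$ with probability $1-\exp(-4\mu_S^r \ln n/r)$.
Let $P_r$ be generated by the coalitions selected at scales $r' \ge r$, and let $P_{r_1}=\{N\}$.
These partitions are nested.
Applying Lemma~\ref{lem:shuffle} to the weights $\sum_{r' \ge r} 4\mu^{r'} \ln n/r'$, we get
\[ \E \sum_r r\,\Phi(P_r) \le 16e \ln n \sum_{r'} G_{r'} \sum_{r \le r'} \frac{r}{r'} \le 32e \ln n\,(2\log_2 n+3)\,G. \]

Each pair at positive distance has one scale $r$ with $r \le d(i,j)<2r$.
By~\eqref{eq:far}, the coalitions selected at that scale fail to separate the pair with probability at most $n^{-2}$.
So with probability at least $1/2$ there is no failure, and then every part of every $P_r$ has $d$-diameter less than $r$.
Conditioning on this event, we can fix such partitions with
\begin{equation}\label{eq:nested}
\sum_r r\,\Phi(P_r) \le 64e \ln n\,(2\log_2 n+3)\,G.
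\end{equation}

\emph{Summing over the scales.}
Pick a player $\rho(A)$ in each part $A$.
For $A \in P_r$, let $A^+$ be the part of $P_{2r}$ that contains it.
If $\eta_S>0$, then $S$ separates no pair at $d$-distance zero, so it is a union of parts of $P_{r_0}$.
The vector $\xi=m^\pi-y$ has $\xi(N)=0$, and telescoping gives
\[ \xi(S) = \sum_r \sum_{A \in P_r} \xi(A)\Big(\mathbf{1}_S\big(\rho(A)\big)-\mathbf{1}_S\big(\rho(A^+)\big)\Big). \]
Take absolute values and expectations, and sum with the weights $\eta_S$.
Since $d_\eta(\rho(A),\rho(A^+))<2r$, we obtain from~\eqref{eq:nested} that
\[ \sum_S \eta_S D_N(S) \le 2\sum_r r\,\Phi(P_r) \le 128e \ln n\,(2\log_2 n+3)\,G \le 1250\,(\log_2 n)^2\, G. \]
The last step uses $\log_2 n \ge 1$ and $640e\ln 2<1250$.
This proves~\eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
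Let $\kappa = 2\beta\gamma$, so that $\lambda=4\kappa$ and $\kappa \ge \gamma+2$.
Call a nonempty set $K$ \emph{strong} if every split of $K$ into two nonempty parts is crossed by $W$-weight at least $\kappa$.
Singletons are strong, and so is the union of two intersecting strong sets.
Hence the maximal strong sets partition $N$.
We call them \emph{groups}.

Among any $k \ge 1$ groups, the total weight between different groups is at most $\kappa(k-1)$.
Indeed, for $k \ge 2$ their union is not strong, so it has a split of weight less than $\kappa$.
This split divides no group, and we apply induction to both sides.

\emph{The forest.}
Each group $K$ has a spanning tree in which every split of $K$ is crossed by at most $\beta/\kappa$ times its weight.
To see this, replace each pair in $K$ by $\lceil qW_{ij} \rceil$ parallel edges.
The resulting multigraph is $\lceil q\kappa \rceil$-edge-connected.
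Take the tree from the definition of $\beta$, and let $q \to \infty$ along integers for which this tree is the same.
The union $F$ of these trees satisfies
\begin{equation}\label{eq:thin}
\cut_F(S) \le \frac{\beta}{\kappa}\cut_W(S) \le \frac{g(S)}{2} \qquad \text{for every } S \subseteq N.
\end{equation}

Root each tree.
Let $C_i$ consist of $i$ and its descendants, and let $\cL = \{C_i : i \in N\}$.
This family is laminar.
Writing $i^+$ for the parent of $i$, we have for every $\xi \in \R^N$
\begin{equation}\label{eq:tree}
\xi(S) = \sum_{\text{roots } i \in S} \xi(C_i) + \sum_{\text{non-roots } i} \big(\mathbf{1}_S(i)-\mathbf{1}_S(i^+)\big)\,\xi(C_i).
\end{equation}

\emph{The number of groups that a coalition meets.}
Let $A_1,\dots,A_k$ be the nonempty intersections of $S \ne \emptyset$ with the groups.
The variables $Y_j = m^\pi(A_j)-m^{\pi,S}(A_j)$ are non-negative by convexity, and their expectations sum to $g(S)$.
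Since $\E|Y_j-\E Y_j| \le 2\,\E Y_j$, the triangle inequality and~\eqref{eq:sandwich} give
\begin{equation}\label{eq:local}
\sum_j D_S(A_j) \le \sum_j \cut_W(A_j) + 2g(S).
\end{equation}
An edge that leaves $A_j$ either leaves $S$ or joins two of the $k$ groups.
So the right-hand side is at most
\[ 2\kappa(k-1) + \cut_W(S) + 2g(S) \le 2\kappa(k-1) + \kappa\, g(S). \]
At most $\nu(S)$ of the sets $A_j$ have fluctuation below $4\kappa$, so the left-hand side is at least $4\kappa(k-\nu(S))$.
Rearranging,
\begin{equation}\label{eq:groups}
k \le 2\nu(S)-1+g(S)/2.
\end{equation}

\emph{The two bounds.}
Let $x$ be as in the lemma, and apply~\eqref{eq:tree} to $\xi=x-y$.
At most $k+\cut_F(S)$ terms occur, each has absolute value less than $1$, and $k \ge 1$.
By~\eqref{eq:thin} and~\eqref{eq:groups},
\[ x(S) > y(S)-k-\cut_F(S) \ge v(S)-2\nu(S)+1. \]

Next, since $g(N)=0$, inequality~\eqref{eq:groups} shows that there are at most $2\nu(N)-1$ groups in total.
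So either $S$ or its complement contains at most $\nu(N)-1$ roots.
The numbers $\xi(C_i)$ over all roots sum to $\xi(N)=0$.
Hence the first sum in~\eqref{eq:tree} has absolute value at most $\nu(N)-1$, and
\[ x(S) \ge y(S)-(\nu(N)-1)-g(S)/2 \ge v(S)-\nu(N)+1. \]
Finally, if $\nu(N)=1$, there is a single group, and $F$ is the required spanning tree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma$ from Lemma~\ref{lem:graph}, so that $\lambda=8\beta\gamma$, and $\cL$ from Lemma~\ref{lem:forest}.
Apply Lemma~\ref{lem:round} with $z^0=y$.
It gives the expectation, (a), (b), and the first bound in (c).
It also gives $|x(L)-y(L)|<1$ for all $L \in \cL$, so Lemma~\ref{lem:forest} applies and yields the third bound.
By the same lemma, the integer $x(S)+2(\nu(S)-1)$ exceeds $v(S)-1$.
It is therefore at least $\lfloor v(S) \rfloor$, which is the second bound.
\end{proof}

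\section{Supplementary Materials for Section~\ref{sec:core}}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Fix $j \ge 1$ and let $y^j = SV(N_j,v_j)$.
Lemmas~\ref{lem:graph} and~\ref{lem:forest} give a spanning tree $F$ on $N_j$ with $\cut_F(S) \le y^j(S)-v_j(S)$ for all $S \subseteq N_j$.
Root it and define $C_i$ and $i^+$ as before.
Let $f_i$ be the fractional part of $y^j(C_i)$, and put
\[ b = y^j - \sum_{\text{non-roots } i} \big(f_i\, \mathbf{1}_{\{i\}} + (1-f_i)\,\mathbf{1}_{\{i^+\}}\big). \]
Every $b(C_i)$ is an integer; for the root this uses $v_j(N_j) \in \Z$.
Hence $b$ is an integer vector, and
\[ w_j(S) = b(S) + \sum_{\text{non-roots } i} u_{\{i,i^+\}}(S) \]
is a convex integer game on $N_j$.
The difference $y^j(S)-w_j(S)$ is a sum of numbers in $[0,1]$, one for each edge of $F$ cut by $S$.
So $v_j(S) \le w_j(S) \le y^j(S)$, with equalities for $S=N_j$.

Let $w(S) = v_0(S)+\sum_j w_j(S \cap N_j)$.
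This is a convex integer game with $w \ge v$ and $w(N)=v(N)$, so $\Core(N,w) \subseteq \Core(N,v)$.
By additivity of the Shapley value, $SV(N,v) \in \Core(N,w)$.
It remains to apply Lemma~\ref{lem:round} to $w$ and $z^0=SV(N,v)$, noting that $\underline{w}=w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
For each $T \subseteq N$ of even size, choose $a^T$ with $a^T(N)=0$ and $y+a^T-\frac12 \mathbf{1}_T \in \Z^N$.
This is possible because $y(N)$ and $|T|/2$ are integers.
Let $x^T$ be the assumed lottery for the shift by $a^T$.
Draw $T$ uniformly among the sets of even size, and let $X = x^T-a^T$.
Then $X$ lies in the core of $v$, and $\E X=y$.

Let $\emptyset \ne A \subsetneq N$.
With probability $1/2$, the size of $T \cap A$ is odd, and then $|X(A)-y(A)| \ge 1/2$.
So $\E|X(A)-y(A)| \ge 1/4$.
Write each outcome of $X$ as a convex combination of marginal vectors, and draw $\pi$ according to its coefficients.
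This distribution is fair, and $D_N(A) \ge 1/4$ by Jensen's inequality.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:positive}}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
For the uniform distribution, \eqref{eq:positiveW} reads $W_{ij} = 2\,SV_{ij}(N,v)$.
Since the dividends are non-negative, $D'_S(A) \le \cut_W(A)$ for all $A \subseteq S$.
So~\eqref{eq:local} holds with $D'$ in place of $D$.
The proof of Lemma~\ref{lem:forest} uses fluctuations only through~\eqref{eq:local} and the definition of $\nu$, and the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\end{document}
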